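# The Price of a Small Pool for Gaussian Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandenberger, Doron-Arad and Mossel model ML-guided genetic search as a query problem. They find a phase transition for Gaussian operators on the line, where one stored candidate suffices, and turn to parity learning to show that diversity can matter. We ask whether Gaussian operators themselves need diversity once candidates lie in $\mathbb R^d$ and the recombination coefficients are matrices.

They do, already for $d=3$ and a known linear objective. For critical recombination that averages rotated parents, under a spectral gap condition, we determine the optimal value up to constant factors for every budget $n$ and every pool size $w$. The unrestricted optimum is $\Theta(n^{2/(d+1)})$, and a constant fraction of it requires a pool of size $\Omega(n^{(d-1)/(d+1)})$. We also show that a pool of size $w$ displaces the phase transition by $\Theta(w^{-(d+3)/(d-1)})$. Finally, we locate the transition for every irreducible pair of matrices, and show that $n^{2/(d+1)}$ is the slowest possible critical rate.

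## 1 Introduction

Evolutionary systems built around language models, such as AlphaEvolve [13], store many candidates besides the current best. A candidate with a poor score may still be the right parent for a later operation. It is natural to ask how many such candidates are worth keeping.

Brandenberger, Doron-Arad and Mossel [4] make this precise in their generation–mutation–recombination (GMR) framework. One of their examples has real candidates and recombination $(x,y)\mapsto\lambda_1x+\lambda_2y+\sigma_RZ$ with Gaussian $Z$. When mutation contracts, the optimal value after $n$ queries is $\Theta(\sqrt{\log n})$, $\Theta(n)$ or $\exp(\Theta(n))$, according as $\lambda_1+\lambda_2$ is below, at or above one. They observe that this example cannot explain diversity. For that they use parity learning, in which the pool must span a hidden vector of growing dimension.

On the line, the best candidate is also the best parent. This fails as soon as candidates have several traits and recombination converts one trait into another. A good child then needs parents that are good in two other directions, grandparents that are good in four, and so on. This leads to our question: *in a fixed dimension, with nothing hidden, how does the value of Gaussian genetic search depend on the size of the pool?*

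### Our Contribution

We replace $\lambda_1,\lambda_2$ by $d\times d$ matrices. The sum $\lambda_1+\lambda_2$ becomes a growth rate $\lambda$, which we call the *gain*. Our sharp results concern *mixing* frameworks, in which the coefficients are multiples of rotations with a spectral gap. Explicit examples exist in every dimension $d\ge3$.

**The tradeoff between queries and diversity.** Our main result gives the optimal value of a mixing framework of gain one, up to constant factors, for all $n$ and $w$. For $d=3$ it reads as follows.

| Live pool size | Order of the optimal value |
|---|---|
| $w\le\log n$ | $w^3\sqrt{\log n}$ |
| $\log n\le w\le\sqrt n$ | $w\,\log^{5/2}(en/w^2)$ |
| $w\ge\sqrt n$ | $\sqrt n$ |

Thus one fixed three-dimensional instance needs a pool that grows polynomially with the budget. This holds for all adaptive policies, even those that remember everything they have seen.

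**A finite pool moves the phase transition.** In a mixing framework of gain $1+\delta$, exponential growth needs a pool of order $\delta^{-(d-1)/(d+3)}$. A pool smaller by a constant factor gives only the rate $\sqrt{\log n}$ of independent sampling.

**A phase diagram for matrix operators.** For every irreducible pair of coefficients, the unrestricted transition is at gain one. The critical value lies between $n^{2/(d+1)}$ and $n$ in order of magnitude, and both ends occur.

### Organization

Section 2 defines the model and Section 3 reviews related work. Sections 4, 5 and 6 state the three results, from the simplest to the most detailed, and Section 6 proves the tradeoff. Sections 7 and 8 prove the other two results. Section 9 concludes.

## 2 A Gaussian Model with Matrix Coefficients

**Definition 1.** Fix $d\ge2$, $0\le\mu<1$, $\sigma_M,\sigma_R>0$ and real $d\times d$ matrices $\Lambda_1,\Lambda_2$. Candidates are points of $\mathbb R^d$, and the objective $U$ is the first coordinate. Query $t$ draws a fresh $Z_t\sim N(0,I_d)$ and returns a candidate $z_t$ by one of three operators:

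- generation returns $Z_t$;
- mutation of $x$ returns $\mu x+\sigma_MZ_t$;
- recombination of $x,y$, which may coincide, returns $\Lambda_1x+\Lambda_2y+\sigma_RZ_t$.

Each query costs one. Other fixed costs only rescale the budget by a bounded factor. The *gain* is
$$\lambda:=\lim_{j\to\infty}\Big(\sum_{i_1,\dots,i_j\in\{1,2\}}\|\Lambda_{i_1}\cdots\Lambda_{i_j}\|\Big)^{1/j}.$$

**Policies.** A policy observes every candidate and chooses operators and parents adaptively. It has *live pool size* $w$ if it maintains sets $P_0=\varnothing$ and $P_t\subseteq P_{t-1}\cup\{t\}$ with $|P_t|\le w$, and takes the parents of query $t$ from $P_{t-1}$. In particular,
$$\text{if } s\le a<t \text{ and } s \text{ is a parent of } t,\text{ then } s\in P_a.\tag{1}$$

**Query complexity.** Let $V_{n,w}$ be the supremum of $\mathbb E\max_{t\le n}U(z_t)$ over policies with live pool size $w$, and let $V_n^*:=V_{n,\infty}$. We take $n\ge2$.

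We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants depending on the framework. Generation alone gives $V_{n,w}\gtrsim\sqrt{\log n}$.

**Remark 1.** In [4], the pool and the clock are the only persistent state of a policy. Our upper bounds on $V_{n,w}$ do not need this restriction. Our policies satisfy it once their internal coins are fixed at values that do not decrease the expected objective. They then follow a fixed schedule, and their only decisions are whether a new candidate replaces a stored one.

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\nu$ its uniform probability measure.

**Definition 2.** Let $d\ge3$ and $\Lambda_i=\lambda p_iA_i$, where $A_1,A_2$ are orthogonal, $p_1,p_2>0$ and $p_1+p_2=1$. The *walk* on $\mathbb S$ moves from $u$ to $A_i^\top u$ with probability $p_i$. It preserves $\nu$, and its transition operator is
$$Tf(u):=p_1f(A_1^\top u)+p_2f(A_2^\top u).$$
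The framework is *mixing* if $T$ has spectral radius below one on the mean-zero functions in $L^2(\nu)$. Equivalently, there is $\eta<1$ such that $\|T^jf\|_2\lesssim\eta^j\|f\|_2$ for all such $f$.

**Examples.** Benoist and de Saxcé [2, Theorem 1.2], extending Bourgain and Gamburd [3], prove the following. Let $\mathsf G$ be a connected compact simple Lie group, and call an element algebraic if its adjoint matrix, in a fixed basis, has algebraic entries. If a finite symmetric set of algebraic elements generates a dense subgroup, then averaging over it has spectral radius below one on mean-zero functions in $L^2(\mathsf G)$.

Suppose such a group $\mathsf G\subseteq SO(d)$ is transitive on $\mathbb S$, and $A_1,A_2$ are algebraic and generate a dense subgroup $\Gamma$. Then the framework is mixing. Otherwise there would be mean-zero unit vectors $f_j$ and a complex $\zeta$ with $|\zeta|=1$ and $\|Tf_j-\zeta f_j\|_2\to0$. Uniform convexity gives $\|f_j\circ A_i^\top-\zeta f_j\|_2\to0$ for both $i$. So the $f_j$ are asymptotically invariant under each element of $[\Gamma,\Gamma]$. This subgroup is dense, hence contains a finitely generated dense subgroup. Lifting the $f_j$ to $\mathsf G$ contradicts the theorem.

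Now fix $0<\varphi<\pi/3$ with rational cosine, so that $\varphi/\pi$ is irrational. The following pairs are mixing.

- For $d=3$: the rotations by $\varphi$ about two coordinate axes.
- For $d=4$: left multiplication by the quaternions $\cos\varphi+\mathbf i\sin\varphi$ and $\cos\varphi+\mathbf j\sin\varphi$.
- For $d\ge5$: the rotation by $\varphi$ in the first two coordinates, and a signed cyclic shift of determinant one.

## 3 Related Work

### Related models

The framework, the live pool and the scalar Gaussian example come from [4]. Azarmehr, Behnezhad and Ghafari [1] study fully observed Markov chains with rewinding, which amounts to search by mutation alone. They show that one retained state suffices to minimize the expected hitting time of a target. Theorem 3 gives a contrasting picture for operators with two parents.

### Related results

The closest result is the bound $\Theta(w+2^{\ell-w})$ of [4] for learning a parity on $\ell$ bits. There a pool as large as the dimension suffices, and the obstruction is linear span. In our model $d$ generations already span the space. Earlier separations by population size concern particular algorithms or very small memories [15, 16]. Theorem 2 resembles the finite-population correction of Brunet and Derrida [6], which is logarithmic and concerns a fixed selection rule. We know of no earlier tradeoff between budget and pool size for matrix Gaussian operators.

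### Related techniques

The gain is a normalization of the $1$-radius of a pair of matrices. The invariant convex body in Section 7, and the idea of approximating its iterates by polytopes, are due to Protasov [14]. Contraction of support functions in $L^2$ is familiar from Minkowski symmetrization [9]. Our policies keep one candidate per direction, in the spirit of MAP-Elites [12].

Lemmas 4 and 5 adapt two ideas from pebbling: Cook's argument that the branches off a path need separate pebbles [7], and the repeated splitting of time intervals used by Lengauer and Tarjan [10]. Those arguments concern a fixed graph. Here the policy builds the graph, may use approximate parents, and may offset a poor parent with a good one.

## 4 Beyond One Dimension: A Phase Diagram for Matrix Operators

Call $\Lambda_1,\Lambda_2$ *irreducible* if they have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

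**Theorem 1 (Phase diagram).** *Let $\Lambda_1,\Lambda_2$ be irreducible.*

1. *If $\lambda<1$, then $V_{n,w}\asymp\sqrt{\log n}$ for all $w$.*
2. *If $\lambda=1$, then $\min\{w^{2/(d-1)},n^{2/(d+1)}\}\lesssim V_{n,w}\lesssim n$.*
3. *If $\lambda>1$, then there is $w_0$ such that $V_{n,w}=\exp(\Theta(n))$ for all $w\ge w_0$.*

**Proof sketch.** There is a convex body $Q$ with $\Lambda_1Q+\Lambda_2Q=\lambda Q$. The policy keeps one candidate for each vertex of a polytope approximating a dilate of $Q$. Renewing the pool multiplies the scale by $\lambda$, loses a fraction $O(w^{-2/(d-1)})$ to the approximation, and gains a constant by selection. The details are in Section 7.

At gain one, $V_n^*$ is linear for rotations generating a finite irreducible group, since $Q$ can then be a polytope. Theorem 3 shows that mixing frameworks attain the other extreme.

## 5 A Finite Pool Moves the Phase Transition

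The pool size $w_0$ in Theorem 1 depends on the gain. For mixing frameworks we find this dependence.

**Theorem 2 (Displaced transition).** *Fix a mixing framework and let its gain $\lambda$ vary. There are $c,C,w_1>0$, independent of $\lambda$, such that for every fixed $w\ge w_1$ and $\lambda$, as $n\to\infty$:*

1. *if $\lambda\le1+c\,w^{-(d+3)/(d-1)}$, then $V_{n,w}=\Theta(\sqrt{\log n})$;*
2. *if $\lambda\ge1+C\,w^{-(d+3)/(d-1)}$, then $V_{n,w}=\exp(\Theta(n))$.*

Near the threshold, enlarging the pool by a constant factor reduces the budget needed for expected value $v$ from $\exp(\Theta(v^2))$ to $\Theta(\log v)$.

**Proof sketch.** Write $\lambda=1+\delta$. A pool of size $w$ can hold $\Theta(w)$ directions and still evaluate a binary tree of depth $\Theta(w)$ over them. Such a tree gains a fraction $\delta w$. Each branch has $\Theta(w)$ chances to end near a stored direction, so the pool acts like a net of $w^2$ points and loses a fraction $w^{-4/(d-1)}$. These balance at the stated threshold. Lemma 4 shows that no policy does better. The proof is in Section 8.

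## 6 A Gaussian Model where Diversity is Necessary

**Theorem 3 (Queries versus diversity).** *Fix a mixing framework of gain one. For $n\ge2$ and $1\le w\le\infty$, put*
$$m:=\min\big\{w,\,n^{\frac{d-1}{d+1}}\big\},\qquad L:=1+\log\big(n/m^{\frac{d+1}{d-1}}\big).$$
*Then*
$$V_{n,w}\asymp m^{\frac2{d-1}}\,\min\{m,L\}^{\frac{d+1}{d-1}}\,\sqrt L .$$

In particular, $V_n^*\asymp n^{2/(d+1)}$ and $V_{n,w}/V_n^*\lesssim L^{5/2}e^{-2L/(d+1)}$. So a constant fraction of the optimum is attainable exactly when $w=\Omega(n^{(d-1)/(d+1)})$.

**Remark 2.** If $A_1=A_2=I$, a pool of one candidate achieves $\Theta(n)$. The examples for $d=3$ are arbitrarily close to this operator. The linear critical rate of [4] is therefore unstable in three dimensions.

From now on put $\beta:=(d-1)/2$. In this section $\beta\ge1$. Within a proof, implicit constants do not depend on the large constants $K,K'$ until these are fixed.

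### 6.1 Caps and the walk

Let $B(v,\varepsilon):=\{u\in\mathbb S:|u-v|<\varepsilon\}$, which has measure $\asymp\min\{\varepsilon,1\}^{2\beta}$ for $v\in\mathbb S$. Let $\mathrm{Cap}(z,r):=\{u\in\mathbb S:\langle z,u\rangle>r\}$.

**Lemma 1.** *Let $r,s>0$.*

(a) *If $|z|\le r+s$, then $\nu(\mathrm{Cap}(z,r))\lesssim(s/r)^\beta$.*

(b) *For any finite family of points with $|z|\ge r+s$,*
$$\nu\Big(\bigcup_z\mathrm{Cap}(z,r-2s)\Big)\lesssim\nu\Big(\bigcup_z\mathrm{Cap}(z,r)\Big).$$

*Proof.* For $z\ne0$, a nonempty $\mathrm{Cap}(z,r)$ is the ball about $z/|z|$ of radius $\sqrt{2(|z|-r)/|z|}$. This gives (a). In (b), corresponding radii differ by a factor of at most $\sqrt3$. By the Vitali covering lemma, some disjoint subfamily of the larger balls covers their union after tripling. The corresponding smaller balls are disjoint and have comparable measure. ∎

**Lemma 2.** *Let $f,g$ be bounded measurable functions on $\mathbb S$ with $g\ge0$ and $f\le Tf+g$.*

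(a) *If $f\ge0$ and $\nu(f>0)\le3/4$, then $\|f\|_2\lesssim\|g\|_2$.*

(b) *For all real $r$ and $D>0$, we have $\nu(f>r+D)\,\nu(f\le r)\lesssim\|g\|_1/D$.*

*Proof.* Fix $q$ such that $T^q$ has norm at most $1/4$ on mean-zero functions. Iteration gives $f\le T^qf+\bar g$, where $\bar g:=\sum_{j<q}T^jg$ satisfies $\|\bar g\|_p\le q\|g\|_p$.

(a) By Cauchy–Schwarz, $\|T^qf\|_2^2\le(\int f)^2+\frac1{16}\|f\|_2^2\le\frac{13}{16}\|f\|_2^2$. Now use $\|f\|_2\le\|T^qf\|_2+q\|g\|_2$.

(b) Let $\phi(x):=\min\{(x-r)_+,D\}$ and let $\psi$ be a primitive of $\phi$. Since $0\le\phi'\le1$,
$$\psi(x)-\psi(y)-\phi(y)(x-y)=\int_y^x(\phi(s)-\phi(y))\,ds\ge\tfrac12(\phi(x)-\phi(y))^2 .$$
Start the walk at $u_0\sim\nu$, put $y=f(u_0)$ and $x=f(u_q)$, and take expectations. The $\psi$ terms cancel. With $F:=\phi\circ f$ we obtain
$$Dq\|g\|_1\ge\int F\,(f-T^qf)\,d\nu\ge\|F\|_2^2-\langle F,T^qF\rangle\ge\tfrac34\operatorname{Var}F .$$
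Finally, $\operatorname{Var}F\ge D^2\,\nu(F=D)\,\nu(F=0)$. ∎

**Lemma 3.** *Suppose $\ell\varepsilon^{2\beta}\le1$, and consider $\ell$ consecutive positions of the walk from any starting point. There is a random variable $W>0$ with $\mathbb EW\lesssim1$ such that every set $J$ of at least $\ell/2$ of these times satisfies*
$$\nu\Big(\bigcup_{j\in J}B(u_j,\varepsilon)\Big)\gtrsim\frac{\ell\varepsilon^{2\beta}}W .$$

*Proof.* If $j$ steps move $u_0$ by less than $2\varepsilon$, the same steps map $B(u_0,\varepsilon)$ into $B(u_0,3\varepsilon)$. Hence
$$\mathbb P(|u_j-u_0|<2\varepsilon)\le\frac{\langle\mathbf 1_{B(u_0,\varepsilon)},T^j\mathbf 1_{B(u_0,3\varepsilon)}\rangle}{\nu(B(u_0,\varepsilon))}\lesssim\varepsilon^{2\beta}+\eta^j .$$
Let $\ell W$ count the ordered pairs of our times, equal times included, with $|u_i-u_j|<2\varepsilon$. The Markov property gives $\mathbb EW\lesssim1$. If $a$ is the measure of one ball, then $\sum_{j\in J}\mathbf 1_{B(u_j,\varepsilon)}$ has integral $|J|a$ and squared $L^2$ norm at most $\ell Wa$. Cauchy–Schwarz gives the bound on its support. ∎

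### 6.2 The limits of every policy

The next two lemmas are deterministic. A *run* is a sequence $z_1,\dots,z_n$, together with its pools, in which each $z_t$ has one of the forms
$$\xi_t,\qquad \mu z_s+\xi_t,\qquad p_1A_1z_{s_1}+p_2A_2z_{s_2}+\xi_t .$$
The noise vectors $\xi_t$ are arbitrary. Write $R:=\max_t|z_t|$. A recombination satisfies
$$\langle z_t,u\rangle=\sum_ip_i\langle z_{s_i},A_i^\top u\rangle+\langle\xi_t,u\rangle.\tag{2}$$

The first bound holds for runs of any length. We follow a random line of ancestors of the largest point. Many branches off this line must pass through a single pool, and a small pool cannot intercept them all.

**Lemma 4.** *A run with live pool size $w$ and all $|\xi_t|\le\sigma$ satisfies $R\lesssim\sigma w^{1+2/\beta}$.*

*Proof.* We may assume $\sigma>0$. Let $K$ be a large integer, let $K'$ be large in terms of $K$, and suppose $R>K'\sigma w^{1+2/\beta}$. Put
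$$k:=Kw,\qquad\Delta:=10k\sigma,\qquad\varepsilon:=\sqrt{2\Delta/R}.$$
Then $kw\varepsilon^{2\beta}\le K(20K/K')^\beta$, which is as small as we wish. We may also assume $\mu R+\sigma<R-\Delta$. So every point of norm above $R-\Delta$ comes from a recombination.

*A line of ancestors.* Choose $t_0$ with $|z_{t_0}|=R$ and run the walk for $k$ steps from $u_0:=z_{t_0}/R$. When the walk uses $A_i^\top$ to leave $u_j$, let $t_{j+1}$ be the $i$-th parent of $t_j$. Put
$$X_j:=R-\langle z_{t_j},u_j\rangle\ge0,$$
and stop following parents as soon as $X_j\ge\Delta$. Call the path *good* if $X_j<\Delta$ for all $j\le k$.

By (2), each step increases $X_j$ by at most $\sigma$ in conditional expectation. Markov's inequality for the stopped process shows that the path is good with probability at least $9/10$. On a good path $t_0>\dots>t_k$, and each $u_j$ is within $\varepsilon$ of $z_{t_j}/|z_{t_j}|$.

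*Branches that end earlier.* Let $\tau:=t_k$ on good paths and $\tau:=\infty$ otherwise. For $j<k$, let $F_j$ be the conditional distribution function of $\tau$ given the first $j$ steps. Then $\mathbb P(F_j(\tau)\le1/4)\le1/4$. By Markov's inequality, the set
$$J:=\{j<k:F_j(\tau)>1/4\}$$
has at least $k/2$ elements with probability at least $1/2$. The variable $W$ of Lemma 3, for the times $0,\dots,k-1$, is at most $10\,\mathbb EW$ with probability at least $9/10$. We can therefore fix a good path for which
$$\nu\Big(\bigcup_{j\in J}B(u_j,\varepsilon)\Big)\gtrsim k\varepsilon^{2\beta}.\tag{3}$$

*One pool meets these branches.* With $\tau$ now fixed, let $E$ be the union of the balls $B(z_s/|z_s|,2\varepsilon)$ over $s\in P_\tau$ with $z_s\ne0$. Then $\nu(E)\lesssim w\varepsilon^{2\beta}$. Let $\chi(u)$ be the probability that the walk from $u$ visits $E$ at one of the times $0,\dots,k$.

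Take $j\in J$ and resample the path after step $j$. With probability above $1/4$, the new path is good and ends at an index at most $\tau$. Since $t_j>\tau$, it then visits a member of $P_\tau$ by (1). At that step its direction is within $\varepsilon$ of that member's direction. Steps are isometries, so $\chi>1/4$ on all of $B(u_j,\varepsilon)$.

On the other hand, $\chi\le T\chi+\mathbf 1_E$. Also $\int\chi\,d\nu\le(k+1)\nu(E)\le1/16$, so $\nu(\chi\le1/8)\ge1/2$. Lemma 2(b) with $r=D=1/8$ gives $\nu(\chi>1/4)\lesssim w\varepsilon^{2\beta}$. Together with (3) this yields $K\lesssim1$, a contradiction for large $K$. ∎

The second bound takes the budget into account. A large point forces the run to cover much of the sphere at a high level. With a small pool, covering one level requires covering a slightly lower level twice.

**Lemma 5.** *Consider a run of length $n$. Let $\sigma\ge1$ and $\Xi:=\sum_{t:|\xi_t|>\sigma}|\xi_t|^{\beta+3}$.*

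(a) *With no restriction on the pool, $R\lesssim\sigma(n+\Xi)^{1/(\beta+1)}$.*

(b) *With live pool size $w$, for every integer $k\ge1$,*
$$R\lesssim\sigma k\Big[(kw)^{1/\beta}+\big(2^{-k}n+k\Xi\big)^{1/(\beta+1)}\Big].$$

*Proof.* Steps 1–3 do not use the pool. To prove (a), read them with $k=w=1$. Let $K$ be a large constant and put
$$D:=K\sigma,\qquad\Delta:=kD,\qquad H:=R/\Delta .$$
We may assume
$$H^\beta\ge Kkw,\qquad H^{\beta+1}\ge Kk\Xi,\tag{4}$$
since otherwise the conclusion holds. It suffices to prove $n\gtrsim2^kH^{\beta+1}$.

Call $t$ *noisy* if $|\xi_t|>\sigma$. There are at most $\Xi$ noisy indices. By (4), every $|\xi_t|\le\max\{\sigma,H\}\le R/K$, and $\Delta\le K^{-1/\beta}R$. Fix $c_0>0$ such that $\nu(\mathrm{Cap}(v,2c_0))\ge1/4$ for unit vectors $v$. For large $K$, every level $\rho\in[c_0R,2c_0R]$ satisfies
$$\rho-\Delta\ge\rho/2,\qquad\mu(\rho+2\Delta)+|\xi_t|<\rho-\Delta\quad\text{for all }t.\tag{5}$$

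*Step 1: the overshoot above a level.* Fix such a $\rho$. Let $t_*$ be the first time at which the caps $\mathrm{Cap}(z_t,\rho)$, $t\le t_*$, cover measure at least $1/4$. This time exists by the choice of $c_0$. Put
$$h(u):=\max_{t\le t_*}\langle z_t,u\rangle,\qquad f:=(h-\rho)_+ .$$
One cap has measure at most $1/2$, so $1/4\le\nu(f>0)\le3/4$.

Where $f(u)>0$, let $t(u)$ be the first index attaining the maximum, and put $g(u):=|\xi_{t(u)}|$ and $b(u):=|z_{t(u)}|-\rho$. Elsewhere put $g=b=0$. The index $t(u)$ is a recombination, since otherwise $(1-\mu)h(u)\le|\xi_{t(u)}|$, contrary to (5). Thus (2) gives $f\le Tf+g$, and Lemma 2(a) gives $\|f\|_2\lesssim\|g\|_2$.

For $x>0$, the set $\{b>2x\}$ is covered by the caps $\mathrm{Cap}(z_t,\rho)$ with $t\le t_*$ and $|z_t|>\rho+2x$. Lemma 1(b), with $r=\rho+x$ and $s=x$, gives $\nu(b>2x)\lesssim\nu(f>x)$. Hence $\|b\|_2\le C_1\|g\|_2$ for a constant $C_1$.

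Let $g'$ equal $g$ where $g>\sigma$ and $b\le2C_1g$, and zero elsewhere. Then $g\le\sigma+b/(2C_1)+g'$, so $\|g\|_2\le2\sigma+2\|g'\|_2$. The directions with $t(u)=t$ lie in $\mathrm{Cap}(z_t,\rho)$. Bounding $\|g'\|_2$ by Lemma 1(a) now gives
$$\|f\|_2^2\lesssim\sigma^2+\frac{Y_\rho}{R^\beta},\qquad Y_\rho:=\sum_{t\text{ noisy}}|\xi_t|^{\beta+2}\,\mathbf 1\{0<|z_t|-\rho\le2C_1|\xi_t|\}.$$

*Step 2: choosing the level.* Let $n_\rho$ count the indices $t\le n$ with $\rho-\Delta<|z_t|\le\rho+2\Delta$, and let $n'_\rho$ count the noisy ones among them. Average over $\rho\in[c_0R,2c_0R]$ and apply Markov's inequality three times. This gives a level with
$$n_\rho\lesssim n/H,\qquad n'_\rho\lesssim\Xi/H,\qquad Y_\rho\lesssim\Xi/R.\tag{6}$$
Fix this level. Since $\Xi\le H^{\beta+1}\le R^{\beta+1}$, Step 1 gives $\|f\|_2\lesssim\sigma$.

*Step 3: exceptional directions.* From now on consider only $t\le t_*$, and write $\mathcal C_t:=\mathrm{Cap}(z_t,\rho-\Delta)$. Call $t$ *tall* if $|z_t|>\rho+2\Delta$, and *ordinary* if it is neither tall nor noisy. If $t$ is not tall, then $\nu(\mathcal C_t)\lesssim H^{-\beta}$, and $\mathcal C_t$ is empty unless $n_\rho$ counts $t$.

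Let $E$ be the union of the $\mathcal C_t$ over tall or noisy $t$. Apply Lemma 1(b) to the tall points, with $r=\rho+\Delta$ and $s=\Delta$. By (4) and (6),
$$\nu(E)\lesssim\nu(f>\Delta)+n'_\rho H^{-\beta}\lesssim\frac{\sigma^2}{\Delta^2}+\frac{\Xi}{H^{\beta+1}}\lesssim\frac1{kK}.$$
For large $K$, the set $\{f>0\}\setminus E$ has measure at least $1/5$. It is covered by ordinary caps, so $n_\rho\gtrsim H^\beta$. With (6), this proves (a).

*Step 4: time intervals.* For an interval $I=\{a+1,\dots,a'\}\subseteq\{1,\dots,t_*\}$, define
$$f_I(u):=\max_{t\in I\text{ ordinary}}\big(\langle z_t,u\rangle-\rho+\Delta\big)_+\in[0,3\Delta],$$
where an empty maximum is zero. Let $E_I:=E\cup\bigcup_{s\in P_a}\mathcal C_s$. By (4), $\nu(E_I)\lesssim1/(kK)$. We claim that
$$f_I\le Tf_I+\sigma+3\Delta\,\mathbf 1_{E\cup A_1E_I\cup A_2E_I}.\tag{7}$$

Take $u$ outside the indicated set with $f_I(u)>0$, and let $t$ attain the maximum. By (5), $t$ is not a generation. If it were a mutation of $s$, then (5) would give $\langle z_s,u\rangle>\rho+2\Delta$, and so $u\in E$. Hence $t$ is a recombination. Each of its parents satisfies
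$$\langle z_{s_i},A_i^\top u\rangle-\rho+\Delta\le f_I(A_i^\top u).$$
For an ordinary $s_i\in I$ this is the definition. Any other parent is tall, noisy or in $P_a$, and then the left side is at most zero because $A_i^\top u\notin E_I$. Now (7) follows from (2).

Lemma 2(b) gives $\nu(f_I>r+D)\,\nu(f_I\le r)\lesssim1/K$. So for large $K$,
$$\nu(f_I>r+D)\ge1/5\quad\Longrightarrow\quad\nu(f_I>r)\ge1/2.\tag{8}$$

*Step 5: doubling.* Call $I$ *$j$-full* if $\nu(f_I>jD)\ge1/5$. By Step 3, $\{1,\dots,t_*\}$ is $k$-full. Suppose $I$ is $(j+1)$-full with $j\ge0$. Then $\nu(f_I>jD)\ge1/2$ by (8). Each ordinary cap has measure at most $1/10$ for large $K$. So the shortest $j$-full prefix of $I$ accounts for measure at most $3/10$, and the rest of $I$ is also $j$-full.

By induction there are $2^k$ disjoint $0$-full intervals. Each contains $\gtrsim H^\beta$ indices counted by $n_\rho$. With (6), this gives $n\gtrsim2^kH^{\beta+1}$. ∎

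### 6.3 The matching policy

The policy stores candidates in a finite set $N$ of directions and builds recombination trees over them. Each branch should end in a direction that $N$ represents well. We measure this by
$$\theta_N(u):=\max\{\theta\ge0:\theta u\in\operatorname{conv}(N\cup\{0\})\}.$$

**Lemma 6.** *There are $c_1\in(0,1/15]$ and $C_2$ with the following property. Let $k\le c_1w$ be a power of two. There are a random set $N\subset\mathbb S$ with $|N|\le w/3$, independent of the walk, and a stopping time $\tau\in[k,3k]$ depending on $N$, such that from every starting point*
$$\mathbb E[1-\theta_N(u_\tau)]\le\varepsilon_*:=C_2(kw)^{-1/\beta}\le1/2 .$$

*Proof.* For $v\in\mathbb S$ and $d\varepsilon^2<1$, put $a:=\sqrt{1-d\varepsilon^2}$. The *$\varepsilon$-cluster* at $v$ consists of the unit vectors $av\pm\sqrt d\,\varepsilon y_i$, where the $y_i$ form an orthonormal basis of $v^\perp$. Its convex hull contains $av+y$ whenever $y\perp v$ and $|y|\le\varepsilon$. Each $u\in B(v,\varepsilon)$ equals $a'v+y$ for such a $y$ and some $a'\in[a,1]$, so $(a/a')u$ is in the hull. Thus $\theta_N\ge1-d\varepsilon^2$ on $B(v,\varepsilon)$ whenever $N$ contains the cluster.

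Let $K$ be a large constant. For $0\le j\le\log_2k$, define
$$\ell_j:=2^{-j}k,\qquad w_j:=\Big\lfloor\frac{2^{-j}w}{24d}\Big\rfloor,\qquad\varepsilon_j^{2\beta}:=\frac K{\ell_jw_j}.$$
Take $c_1$ so small that all $w_j\ge(2d)^\beta K$. Then $d\varepsilon_j^2<1$ and $\ell_j\varepsilon_j^{2\beta}\le1$.

For each $j$, sample $w_j$ independent uniform centers and put their $\varepsilon_j$-clusters in $N$. This uses at most $w/6$ points. Add a fixed net of at most $w/6$ points with covering radius $O(w^{-1/(2\beta)})$. Its support function is $1-O(w^{-1/\beta})$ on $\mathbb S$, so $1-\theta_N\lesssim w^{-1/\beta}$ everywhere.

After the first $k$ steps, run consecutive stages of lengths $\ell_0,\ell_1,\dots$. In stage $j$, stop as soon as the walk is within $\varepsilon_j$ of a center of that stage. If all stages fail, stop at time $3k$.

Condition on reaching stage $j$, and let $\omega$ be the measure of the $\varepsilon_j$-neighborhood of the next $\ell_j$ positions. The centers of stage $j$ are still independent and uniform. By Lemma 3, the stage fails with probability
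$$\mathbb E(1-\omega)^{w_j}\le\mathbb E\frac1{w_j\omega}\lesssim\frac1K .$$
Fix $K$ so that this is at most $1/8$. Stage $j$ is then reached with probability at most $8^{-j}$, and all stages fail with probability at most $1/k$. Since $\beta\ge1$, we have $\varepsilon_j^2\lesssim4^j(kw)^{-1/\beta}$, and so
$$\mathbb E[1-\theta_N(u_\tau)]\lesssim\sum_j2^{-j}(kw)^{-1/\beta}+k^{-1}w^{-1/\beta}\lesssim(kw)^{-1/\beta}.$$
Decreasing $c_1$ further ensures $\varepsilon_*\le1/2$. ∎

We allow any gain $\lambda\ge1$ in the next lemma, for use in Section 8.

**Lemma 7.** *Let $k,w,\varepsilon_*$ be as in Lemma 6, and let $M\ge2$ and $G\ge1$ be integers with $n\ge2GMw8^k$. For every $\lambda\ge1$,*
$$V_{n,w}\gtrsim k\sqrt{\log M}\,\sum_{s=0}^{G-1}\big(\lambda^k(1-\varepsilon_*)\big)^s .$$

*Proof.* Let $\gamma\asymp\sqrt{\log M}$ be the expected maximum of $M$ independent $N(0,\sigma_R^2)$ variables. Define
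$$r_0:=0,\qquad r_{s+1}:=\lambda^k(1-\varepsilon_*)r_s+k\gamma .$$
Let $N_0,\dots,N_{G-1}$ be independent copies of $N$, and let $N_G$ consist of the first coordinate vector. After epoch $s$, the policy will hold a candidate $x_{s,v}$ for each $v\in N_s$, with
$$\mathbb E[x_{s,v}\mid N_s,\dots,N_G]=r_sv.\tag{9}$$
For $s=G$ this gives $V_{n,w}\ge r_G$, which is the claim.

**Policy.** In epoch $0$, generate every $x_{0,v}$. In epoch $s+1$, do the following for each $v\in N_{s+1}$.

1. Form the binary tree of walk paths from $v$, stopped by the rule of Lemma 6 for $N_s$. Label each node by the endpoint of its path. Evaluate the tree depth first, using steps 2 and 3.
2. At a leaf labeled $u$, write $\theta_{N_s}(u)u=\sum_{y\in N_s}q_yy$ with $q_y\ge0$ and $\sum q_y\le1$. Use $x_{s,y}$ with probability $q_y$, and a fresh generation with the remaining probability.
3. At an internal node labeled $u$, recombine the outputs of its two subtrees $M$ times. Keep the result with the largest inner product with $u$.
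4. With probability $r_{s+1}/r(v)$, where $r(v)$ is defined below, store the root's output as $x_{s+1,v}$. Otherwise store a fresh generation.

*The mean.* Condition on $N_s,\dots,N_G$. By (9), the output of a leaf labeled $u$ has mean $r_s\theta_{N_s}(u)u$. The noise retained at an internal node labeled $u$ has mean $\gamma u$, because selection does not affect its components orthogonal to $u$.

The node reached by steps $i_1,\dots,i_j$ enters the root's output with coefficient $\lambda^jp_{i_1}\cdots p_{i_j}A_{i_1}\cdots A_{i_j}$. The matrix $A_{i_1}\cdots A_{i_j}$ maps the node's label back to $v$. Averaging also over $N_s$, the root's output has mean $r(v)v$, where
$$r(v):=\mathbb E\Big[\lambda^\tau r_s\,\theta_N(u_\tau)+\gamma\sum_{j<\tau}\lambda^j\,\Big|\,u_0=v\Big]\ge r_{s+1}.$$
Generations have mean zero, so step 4 establishes (9) for $s+1$.

*Query count.* A tree has depth at most $3k$, so steps 1–4 use at most $3M8^k$ queries. Each of the $G+1$ epochs therefore uses at most $Mw8^k$.

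*Live pool.* Two consecutive epochs occupy at most $2w/3$ places. Depth-first evaluation holds at most one finished subtree for each ancestor of the active node. The active node needs two parents and its best result so far. This takes at most $3k+2\le w/3$ further places. ∎

### 6.4 Proof of Theorem 3

We have $n=m^{1+1/\beta}e^{L-1}$, and must show
$$V_{n,w}\asymp m^{1/\beta}\min\{m,L\}^{1+1/\beta}\sqrt L .$$

*Upper bound.* Every execution of a policy is a run with $|\xi_t|\lesssim|Z_t|$, and its value is at most $R$. Gaussian tails give, uniformly over policies,
$$\mathbb E\max_t|\xi_t|\lesssim\sqrt{\log n},\qquad\mathbb E\,\Xi\lesssim ne^{-c\sigma^2}$$
for some $c>0$. There are three cases.

- Suppose $w\ge n^{\beta/(\beta+1)}$, so that $L=1$. Lemma 5(a) with $\sigma=1$ and Jensen's inequality give $\mathbb ER\lesssim n^{1/(\beta+1)}=m^{1/\beta}$.
- Suppose $m=w\ge L$. Take $k=\lceil2L\rceil$ and let $\sigma$ be a large constant times $\sqrt L$. Then $2^{-k}n$ and $\mathbb E\,\Xi$ are both $O(w^{1+1/\beta})$. Lemma 5(b) and Jensen's inequality give $\mathbb ER\lesssim L^{3/2}(Lw)^{1/\beta}$.
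- Suppose $m=w<L$. Then $\log n\le L+2\log w\le3L$. Lemma 4 with $\sigma=\max_t|\xi_t|$ gives $\mathbb ER\lesssim w^{1+2/\beta}\sqrt L$.

*Lower bound.* If $m$ is bounded by a constant, generation alone suffices. Otherwise apply Lemma 7 with pool size $\lfloor m\rfloor$ and $M:=\lceil e^{L/2}\rceil$. Let $k$ be the largest power of two not exceeding $\min\{c_1\lfloor m\rfloor,\max\{1,L/10\}\}$. Then $k\asymp\min\{m,L\}$ and $M16^k\lesssim e^L$, so
$$\frac n{2Mm8^k}\gtrsim2^km^{1/\beta}\ge(km)^{1/\beta}.$$
We may therefore take $G\gtrsim(km)^{1/\beta}$. Lemma 7 gives
$$V_{n,w}\gtrsim k\sqrt L\,\min\{G,1/\varepsilon_*\}\gtrsim k\sqrt L\,(km)^{1/\beta},$$
as required. ∎

## 7 Proof of Theorem 1: The Phase Diagram

**An invariant body.** We include a short proof of the existence of Protasov's body [14]. The seminorms $h$ on $\mathbb R^d$ with $\int h\,d\nu=1$ form a compact convex subset of $C(\mathbb S)$. Apply Schauder's fixed point theorem to the normalization of $h\mapsto h+h\circ\Lambda_1^\top+h\circ\Lambda_2^\top$. This gives a seminorm with
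$$h\circ\Lambda_1^\top+h\circ\Lambda_2^\top=\lambda'h$$
for some $\lambda'\ge0$. Its kernel is invariant under both $\Lambda_i^\top$, so irreducibility makes $h$ a norm. Iterating the identity and summing over a basis shows that $\lambda'=\lambda$. Thus $h$ is the support function of a symmetric convex body $Q$ with $\Lambda_1Q+\Lambda_2Q=\lambda Q$. Rescale $Q$ to lie in the unit ball.

**Upper bounds.** Let $\|\cdot\|_Q$ be the norm with unit ball $Q$, and put $R_t:=\max_{s\le t}\|z_s\|_Q$ and $R_0:=0$. Every query satisfies
$$\|z_t\|_Q\le\max\{\lambda,\mu\}R_{t-1}+O(|Z_t|).$$
For $\lambda<1$ this gives $R_n\lesssim\max_t|Z_t|$. For $\lambda\ge1$ it gives $R_n\lesssim\lambda^n\sum_t|Z_t|$. Taking expectations proves the three upper bounds.

**Lower bounds.** Generation settles $\lambda<1$, so assume $\lambda\ge1$. By the theorem of Bronshtein and Ivanov [5], a convex body in the unit ball is within Hausdorff distance $O(m^{-1/\beta})$ of the hull of $m$ of its points. So for every large $m$ there is a set $N\subset Q$ with
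$$|N|\le m/3,\qquad(1-\varepsilon)Q\subseteq\operatorname{conv}N,\qquad\varepsilon\lesssim m^{-1/\beta}.$$

The policy keeps, for each $v\in N$, a candidate of mean $rv$. It starts with generations, for which $r=0$. To renew the candidate for $v$, write $\lambda v=\Lambda_1v_1+\Lambda_2v_2$ with $v_i\in Q$. Express $(1-\varepsilon)v_i$ as a convex combination of $N$, and draw the $i$-th parent from the old candidates with these weights. Recombine the two parents twice. With probability $|v|$ keep the result with the larger inner product with $v$, and otherwise keep the first.

The retained noise has mean $(\sigma_R/\sqrt\pi)v$. Renewing all candidates therefore replaces $r$ by
$$\lambda(1-\varepsilon)r+\sigma_R/\sqrt\pi .$$
This takes at most $m$ queries and $m$ places in the pool. Some $v\in N$ has $U(v)\gtrsim1$, so the value is $\gtrsim r$.

If $\lambda>1$, fix $m=w_0$ with $\lambda(1-\varepsilon)>1$. Then $r$ grows exponentially in $n$. If $\lambda=1$, take $m:=\lfloor\min\{w,n^{\beta/(\beta+1)}\}\rfloor$. Generation suffices when $m$ is bounded. Otherwise there is time for $\gtrsim m^{1/\beta}$ renewals, after which $r\gtrsim m^{1/\beta}$. ∎

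## 8 Proof of Theorem 2: The Displaced Transition

Note that $1+2/\beta=(d+3)/(d-1)$.

**Below the threshold.** Generation gives the lower bound. If $\lambda<1$, then $R\le\max\{\lambda,\mu\}R+O(\max_t|Z_t|)$, which gives the upper bound.

Now let $\lambda=1+\delta$ with $\delta\ge0$. In each recombination, regard $\delta(p_1A_1x+p_2A_2y)$ as part of the noise. This vector has norm at most $\delta R$. Every execution is then a run in the sense of Section 6.2, and Lemma 4 gives
$$R\le C_3\,w^{1+2/\beta}\big(\delta R+\max_t|Z_t|\big),$$
with $C_3$ independent of $\delta$ and $w$. If $\delta\le w^{-1-2/\beta}/(2C_3)$, the first term can be absorbed on the left. Hence $V_{n,w}\lesssim w^{1+2/\beta}\sqrt{\log n}$.

**Above the threshold.** Let $w_1:=1/c_1$, and let $k$ be the largest power of two not exceeding $c_1w$. Then $\varepsilon_*\asymp w^{-2/\beta}$. If $\delta\ge Cw^{-1-2/\beta}$ with $C$ large, then $k\delta\ge4\varepsilon_*$. Since $\varepsilon_*\le1/2$,
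$$\lambda^k(1-\varepsilon_*)\ge(1+4\varepsilon_*)(1-\varepsilon_*)\ge1+\varepsilon_* .$$
Lemma 7 with $M=2$ and $G=\lfloor n/(4w8^k)\rfloor$ gives $V_{n,w}\ge\exp(\Omega(n))$. The matching upper bound follows from $R\lesssim\lambda^n\sum_t|Z_t|$. ∎

## 9 Discussion and Conclusion

Diversity can be necessary in a fixed dimension, with a known linear objective and unlimited side memory. In mixing frameworks, the pool has to approximate a round body, and the approximation error competes with the progress from selection and drift. Theorems 2 and 3 determine the outcome up to constant factors. The matching policy uses its pool both to store directions and as working space for deep recombination trees. The second use accounts for the factor $\min\{m,L\}^{(d+1)/(d-1)}$.

Two questions remain open. Rotations of the plane commute and have no spectral gap, so our sharp bounds do not cover $d=2$. More generally, we do not know which exponents strictly between $2/(d+1)$ and $1$ occur for irreducible pairs of gain one. Invariant polytopes, which give the exponent $1$, are well studied for the joint spectral radius [8, 11], and similar methods may help here.
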